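\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{\alph{enumi})}}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathscr D}
\newcommand{\LL}{\mathscr L}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Sharp and higher order averaged Hautus tests]{Observability for non-autonomous evolution equations: sharp and higher order averaged Hautus tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

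\begin{abstract}
We study the system $x'+A(t)x=0$, $y=C(t)x$, for strongly $C^1$ families of group generators with a common domain and bounded differences. For skew-adjoint operators with $\norm{A(t)-A(s)}\le L$ and constant admissible $C$, we show that the averaged Hautus test of Haak, Hoang and Ouhabaz, with resolvent constant $M$, guarantees exact observability in time $\tau$ precisely when $L^2+\pi^2/\tau^2\le M^{-2}$. We also compute the best observability constant. We then introduce a test of order $N$. If $C(t)$ and $A(t)-A(0)$ are bounded and norm continuous, exact observability in time $\tau$ is equivalent to the test of a single order $N$, with constants below an explicit threshold that tends to infinity with $N$. This requires no smallness, no skew-adjointness and no lower bound on $\tau$.
\end{abstract}

\maketitle

\section{Introduction}

A linear system is exactly observable when its initial state can be recovered continuously from its output. For the autonomous system $x'+Ax=0$, $y=Cx$, one would like to read this property off the operators without solving the equation. For matrices, the Hautus lemma \cite{Hautus} does this. Russell and Weiss \cite{RW} found a version for semigroups which is necessary for exact observability. It is not sufficient in general \cite{JZ1}; see \cite{JZ2,HS} for positive results on groups and on analytic semigroups. If $A$ is skew-adjoint and $C$ is admissible, exact observability in some time is equivalent to an estimate
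\begin{equation}\label{eq:aut}
 \norm{x}^2\le m^2\norm{Cx}^2+M^2\norm{(i\xi+A)x}^2\qquad(\xi\in\RR,\ x\in\DD(A)).
\end{equation}
This is due to Burq and Zworski \cite{BZ} and Miller \cite{Mi1,Mi2}. Their argument yields the observability constant $(\tau^2-\pi^2M^2)/(2m^2\tau)$ in any time $\tau>\pi M$, see also \cite[Section 5]{Lau}.

Our subject is the non-autonomous system
\begin{equation}\label{eq:AC}\tag{A,C}
 x'(t)+A(t)x(t)=0,\qquad y(t)=C(t)x(t),\qquad t\in[0,\tau].
\end{equation}
The operators $A(t)$ generate groups on a Hilbert space $H$, have a common domain $\DD$ and bounded differences, and depend on $t$ in a strongly $C^1$ way. For time dependent matrices we refer to \cite{SM,Ber}, and for final state observability of parabolic type systems to \cite{BGST}. The work closest to ours is that of Haak, Hoang and Ouhabaz \cite{HHO}, see also \cite{Ho}. They introduced the averaged Hautus test
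\begin{equation}\label{eq:AH}\tag{AH}
 \norm{x}^2\le \frac{m^2}{\tau}\int_0^\tau\norm{C(s)x}^2\ud s
 +\frac{M^2}{\tau}\int_0^\tau\norm{(i\xi+A(s))x}^2\ud s\qquad(\xi\in\RR,\ x\in\DD),
\end{equation}
which is necessary for exact observability of an admissible system. Their main result \cite[Theorem 3.3]{HHO} is a partial converse for skew-adjoint operators with $\norm{A(t)-A(s)}\le L$. If $2M^2L^2<1$ and $\tau>2\pi M/\sqrt{1-2M^2L^2}$, it bounds $\iint\norm{C(s)x(t)}^2\ud t\ud s$ from below. For constant $C$ this is exact observability. Optimizing the free parameter in \cite[Remark 3.4]{HHO} relaxes the restriction to $L+\pi/\tau<1/M$.

We first determine exactly what \eqref{eq:AH} implies for this class of operators. For constant admissible $C$, it guarantees exact observability if and only if
\begin{equation}\label{eq:range}
 L^2+\frac{\pi^2}{\tau^2}\le\frac1{M^2}.
\end{equation}
When the inequality is strict, the best observability constant is
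\[
 \frac{1-M^2L^2}{m^2}\Bigl(\tau-\frac{\pi M}{\sqrt{1-M^2L^2}}\Bigr),
\]
see Theorem~\ref{thm:L}. For $L=0$ this improves the autonomous constant quoted above. In Theorems~\ref{thm:suff} and~\ref{thm:opt} we solve the same problem for an arbitrary concave modulus of continuity in place of $L$, and for an arbitrary averaging measure.

Outside the range \eqref{eq:range} a stronger test is therefore needed. Condition \eqref{eq:AH} tests the equation on the functions $e^{i\xi s}x$. Our test of order $N$ uses instead the functions $e^{i\xi s}(x_0+sx_1+\dots+s^Nx_N)$. It is again a stationary inequality, now for $N+1$ vectors. Suppose that $C(t)$ and $A(t)-A(0)$ are bounded and norm continuous. We prove that \eqref{eq:AC} is exactly observable in time $\tau$ \emph{if and only if} the test of one order $N$ holds with constants below an explicit threshold, which tends to infinity with $N$ (Corollary~\ref{cor:iff}). Here $L$ and $\tau$ are arbitrary, the operators need not be skew-adjoint, and the conclusion concerns the actual output $C(t)x(t)$. The threshold for $M$ has the optimal order of growth. For unbounded $C(t)$ with bounded, norm continuous differences, sufficiency holds with an arbitrarily small loss of time. The last section applies these results to Schr\"odinger and wave equations.

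As in \cite{BZ,Mi1,HHO}, we apply the test to the Fourier transform of a truncated solution. The new ingredient of the higher order result is a polynomial kernel inserted into this transform. Reducing a lower bound to localized test vectors is a familiar principle elsewhere: see \cite{CCL} for band matrices and \cite{BDL} for dyadic frequency localization of autonomous wave and Schr\"odinger equations.

\section{Preliminary results}

Let $H$ and $Y$ be complex Hilbert spaces. A \emph{modulus} is a nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A jump at $0$ is allowed, so that $L\mathbf 1_{(0,\infty)}$ is a modulus. Every modulus is subadditive, is continuous on $(0,\infty)$, and satisfies
\begin{equation}\label{eq:concave}
 \omega(h)\min(1,r/h)\le\omega(r)\le\omega(h)\max(1,r/h)\qquad(r\ge0,\ h>0).
\end{equation}
We say that a family $T(t)$ of operators on $\DD$ \emph{has modulus $\omega$} if
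\[
 \norm{(T(t)-T(s))x}\le\omega(|t-s|)\norm{x}_H\qquad(x\in\DD).
\]

The following assumptions are in force throughout. The operator $A(0)$ generates a $C_0$-group on $H$, and its domain $\DD$ carries the graph norm. The operators $A(t):\DD\to H$ have a modulus $\omega$, and $A(\cdot)x\in C^1([0,\tau];H)$ for $x\in\DD$. The operators $C(t)$ belong to $\LL(\DD,Y)$, and $C(\cdot)x$ is strongly Borel measurable for $x\in\DD$.

By \cite[Sections 5.2--5.4]{Pazy}, the equation has an evolution family $U(t,s)$ which is strongly continuous on $H$ and on $\DD$. We extend $A$ and $C$ to $\RR$ by their values at $0$ and at $\tau$. For $x\in\DD$, the function $u(t)=U(t,0)x$ then extends to a solution
\[
 u\in C(\RR;\DD)\cap C^1(\RR;H),\qquad u'(t)+A(t)u(t)=0,\qquad u(0)=x.
\]
The letter $u$ always denotes this function. Duhamel's formula for the group and Gronwall's lemma, used in both time directions, give $k,K>0$ with
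\begin{equation}\label{eq:kK}
 \norm{u(t)}\ge k\norm{x}\quad(0\le t\le\tau),\qquad
 \norm{u(t)}\le K\norm{x}\quad(-\tau\le t\le2\tau).
\end{equation}
If the $A(t)$ are skew-adjoint, then $\norm{u(t)}=\norm{x}$ for all $t$.

\begin{definition}
The family $C$ is \emph{admissible} with constant $\Gamma$ if
\[
 \int_s^\tau\norm{C(t)U(t,s)x}^2\ud t\le\Gamma^2\norm{x}^2\qquad(x\in\DD,\ 0\le s\le\tau).
\]
The system \eqref{eq:AC} is \emph{exactly observable in time $\tau$}, with constant $\kappa>0$, if
\[
 \int_0^\tau\norm{C(t)U(t,0)x}^2\ud t\ge\kappa\norm{x}^2\qquad(x\in\DD).
\]
\end{definition}

These notions are called averaged admissibility and exact averaged observability in \cite{HHO}. We assume admissibility only where this is stated.

\begin{lemma}\label{lem:duhamel}
Let $C$ be admissible with constant $\Gamma$. Let $v\in C^1([0,\tau];\DD)\cap C^2([0,\tau];H)$ and $f=v'+Av$. Then
\[
 \bigl\|C(\cdot)\bigl(v-U(\cdot,0)v(0)\bigr)\bigr\|_{L^2(0,\tau;Y)}\le\Gamma\norm{f}_{L^1(0,\tau;H)}.
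\]
\end{lemma}

\begin{proof}
Put $(Sg)(t)=\int_0^tU(t,r)g(r)\ud r$. We have $f\in C^1([0,\tau];H)$ and $v-U(\cdot,0)v(0)=Sf$. For $g\in C([0,\tau];\DD)$, the operator $C(t)$ passes under the integral, and Minkowski's inequality gives $\norm{CSg}_{L^2}\le\Gamma\norm{g}_{L^1}$. For fixed $t$, the map $g\mapsto(Sg)(t)$ takes $C^1([0,\tau];H)$ into $\DD$ by \cite[Chapter 5, Theorem 5.3]{Pazy}. It is continuous by the closed graph theorem. Now approximate $f$ in $C^1([0,\tau];H)$ by $\DD$-valued polynomials and use Fatou's lemma.
\end{proof}

\begin{definition}
Let $N\ge0$ be an integer and $\mu$ a Borel probability measure on $[0,\tau]$. The system satisfies the \emph{Hautus test of order $N$}, with constants $m,M>0$, if
\begin{equation}\label{eq:HN}\tag{AH$_N$}
 \int\norm{p(s)}^2\ud\mu(s)\le m^2\int\norm{C(s)p(s)}^2\ud\mu(s)
 +M^2\int\norm{p'(s)+(i\xi+A(s))p(s)}^2\ud\mu(s)
\end{equation}
for all $\xi\in\RR$ and all polynomials $p$ of degree at most $N$ with coefficients in $\DD$. If no measure is mentioned, $\mathrm d\mu=\mathrm ds/\tau$.
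\end{definition}

Thus \eqref{eq:AH} is the test of order zero. All our observability estimates come from the next lemma.

\begin{lemma}\label{lem:main}
Assume \eqref{eq:HN} for a measure $\mu$. Let $I$ be a bounded interval, let $\varphi\in H_0^1(I)$ be real, and let $P$ be a real polynomial of degree at most $N$. For a vector-valued function $F$ of $(s,t)$, put
\[
 [F]^2=\int\!\!\int_IP(t-s)^2\norm{F(s,t)}^2\ud t\ud\mu(s).
\]
Then, for every $x\in\DD$,
\[
 [\varphi(t)u(t)]^2\le m^2[\varphi(t)C(s)u(t)]^2
 +M^2\bigl[\varphi'(t)u(t)+\varphi(t)(A(s)-A(t))u(t)\bigr]^2.
\]
\end{lemma}

\begin{proof}
The function
\[
 p_\xi(s)=\int_Ie^{-i\xi t}P(t-s)\varphi(t)u(t)\ud t
\]
is a polynomial in $s$ of degree at most $N$. The integral converges in $\DD$, so $A(s)$ and $C(s)$ commute with it. Integration by parts gives
\[
 i\xi p_\xi(s)=\int_Ie^{-i\xi t}\Bigl(P'(t-s)\varphi(t)u(t)+P(t-s)\bigl(\varphi'(t)u(t)-\varphi(t)A(t)u(t)\bigr)\Bigr)\ud t.
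\]
The term containing $P'$ equals $-p_\xi'(s)$. Hence
\[
 p_\xi'(s)+(i\xi+A(s))p_\xi(s)=\int_Ie^{-i\xi t}P(t-s)\bigl(\varphi'(t)u(t)+\varphi(t)(A(s)-A(t))u(t)\bigr)\ud t.
\]
Apply \eqref{eq:HN} to $p_\xi$, integrate over $\xi\in\RR$, and use Plancherel's theorem for each fixed $s$.
\end{proof}

\section{The test of order zero: sharp results for skew-adjoint operators}

Fix $m,M,\tau>0$, a Borel probability measure $\mu$ on $[0,\tau]$, and two moduli $\omega$ and $\gamma$. Put
\[
 q_\omega(t)=\int\omega(|t-s|)^2\ud\mu(s),\qquad Q=M^2q_\omega+m^2q_\gamma.
\]
Two numbers govern the problem. The first is the lowest Dirichlet eigenvalue $\lambda$ of $-M^2\frac{\mathrm d^2}{\mathrm dt^2}+Q$ on $(0,\tau)$. The second is
\[
 E_*=\sup\bigl\{E(\varphi):\varphi\in H_0^1(0,\tau;\RR),\ |\varphi|\le1\bigr\},\qquad
 E(\varphi)=\int_0^\tau\bigl((1-M^2q_\omega)\varphi^2-M^2\varphi'^2\bigr)\ud t.
\]
Clearly $0\le E_*\le\tau$. If $\gamma=0$, then $E_*>0$ if and only if $\lambda<1$.

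\begin{theorem}\label{thm:suff}
Let the $A(t)$ be skew-adjoint with modulus $\omega$. Assume the test of order zero for the measure $\mu$, with constants $m,M$.
\begin{enumerate}
\item For all $x\in\DD$,
\[
 \int\!\!\int_0^\tau\norm{C(s)U(t,0)x}^2\ud t\ud\mu(s)\ge\frac{E_*}{m^2}\norm{x}^2.
\]
\item If $C$ has modulus $\gamma$ and $\lambda<1$, then \eqref{eq:AC} is exactly observable in time $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Re\langle(A(s)-A(t))u(t),u(t)\rangle=0$, we have
\[
 \norm{\varphi'u+\varphi(A(s)-A(t))u}^2=\varphi'^2\norm{u}^2+\varphi^2\norm{(A(s)-A(t))u}^2.
\]
Lemma~\ref{lem:main} with $P=1$ therefore gives, for every bounded interval $I$ and every real $\varphi\in H_0^1(I)$,
\begin{equation}\label{eq:basic}
 m^2\int\!\!\int_I\varphi(t)^2\norm{C(s)u(t)}^2\ud t\ud\mu(s)
 \ge\norm{x}^2\int_I\bigl((1-M^2q_\omega)\varphi^2-M^2\varphi'^2\bigr)\ud t.
\end{equation}
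Taking $I=(0,\tau)$ proves a). For b), let $\varphi$ be a real eigenfunction for $\lambda$ with $\norm{\varphi}_\infty=1$. For $\eta>0$ we have
\[
 \norm{C(s)u(t)}^2\le(1+\eta^{-1})\norm{C(t)u(t)}^2+(1+\eta)\gamma(|t-s|)^2\norm{x}^2.
\]
Inserting this in \eqref{eq:basic} yields
\[
 m^2(1+\eta^{-1})\int_0^\tau\norm{C(t)u(t)}^2\ud t\ge\bigl(1-\lambda-\eta m^2\gamma(\tau)^2\bigr)\norm{\varphi}_2^2\norm{x}^2.
\]
The constant on the right is positive for small $\eta$.
\end{proof}

Both parts are optimal, for every choice of the data.

\begin{theorem}\label{thm:opt}
Consider the systems on $H=L^2(\RR;\CC^2)$ in which the $A(t)$ are skew-adjoint with modulus $\omega$, the function $t\mapsto A(t)-A(0)$ is smooth in operator norm, the $C(t)$ are uniformly bounded on $H$, and the test of order zero holds for $\mu$ with constants $m,M$.
\begin{enumerate}
\item For every $\kappa>E_*/m^2$ there are such a system, with constant $C$, and a unit vector $x\in\DD$ with $\int_0^\tau\norm{CU(t,0)x}^2\ud t<\kappa$.
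\item If $\lambda>1$, there are such a system, in which $C$ has modulus $\gamma$, and a unit vector $x\in\DD$ with $C(t)U(t,0)x=0$ for all $t\in[0,\tau]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We couple two transport equations by a coefficient which vanishes near one characteristic. The test detects the coupling, but a solution travelling along that characteristic is not affected by it.

\emph{Step 1: the operators.} Let $0<\delta<1$. Let $\beta$ be the convolution of
\[
 r\mapsto\omega\bigl(\min\{\tau,(|r|-2\delta)_+\}\bigr)
\]
with a smooth probability density supported in $[-\delta,\delta]$. Then $\beta$ and all its derivatives are bounded, $\beta=0$ on $[-\delta,\delta]$, and $|\beta(r)-\beta(r')|\le\omega(|r-r'|)$. As $\delta\to0$, we have $\beta(r)\to\omega(|r|)$ for every $|r|\le\tau$. Define $\tilde\beta$ in the same way from $\gamma$. The functions
\[
 Q_\delta(y)=\int\bigl(M^2\beta(y-s)^2+m^2\tilde\beta(y-s)^2\bigr)\ud\mu(s)
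\]
are nonnegative and uniformly bounded, and they converge pointwise to $Q$ on $[0,\tau]$.

Let $a$ be a real, compactly supported Lipschitz function on $\RR$, to be chosen later. Put
\[
 W=\bigl(1+\delta M^2+(1-\delta)M^2(a'+a^2)-Q_\delta\bigr)_+,\qquad
 c_\delta=\delta^{-1}\bigl(4\norm{\beta}_\infty^2+\norm{\beta'}_\infty^2\bigr).
\]
With $\DD=H^1(\RR;\CC^2)$, $Y=L^2(\RR;\CC^3)$ and space variable $y$, define
\begin{align*}
 A(t)(f,g)&=\bigl(f'-\beta(y-t)g,\ g'+\beta(y-t)f\bigr),\\
 C(t)(f,g)&=\bigl(m^{-1}W^{1/2}f,\ m^{-1}(1+M^2c_\delta)^{1/2}g,\ \tilde\beta(y-t)f\bigr).
\end{align*}
The $A(t)$ are skew-adjoint, have modulus $\omega$, and have the required smoothness. The $C(t)$ are uniformly bounded and have modulus $\gamma$. If $f_0\in C_c^\infty(-\delta,\delta)$ and $\norm{f_0}_2=1$, then $u(t)=(f_0(\cdot-t),0)$ is a solution, and
\begin{equation}\label{eq:output}
 m^2\int_0^\tau\norm{C(t)u(t)}^2\ud t=\int_\RR|f_0(z)|^2\int_z^{z+\tau}W(y)\ud y\ud z.
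\end{equation}

\emph{Step 2: the test holds for all $a$ and $\delta$.} Let $D=\partial_y+i\xi$ and $b=\beta(\cdot-s)$. Since $\langle Dg,bf\rangle=-\langle g,bDf+b'f\rangle$, we have
\begin{align*}
 \norm{(i\xi+A(s))(f,g)}^2&=\norm{Df-bg}^2+\norm{Dg+bf}^2\\
 &\ge\norm{Df}^2+\norm{bf}^2-\norm{g}\bigl(4\norm{\beta}_\infty\norm{Df}+2\norm{\beta'}_\infty\norm{f}\bigr)\\
 &\ge(1-\delta)\norm{Df}^2+\norm{bf}^2-\delta\norm{f}^2-c_\delta\norm{g}^2.
\end{align*}
Moreover,
\[
 0\le\norm{Df-af}^2=\norm{Df}^2+\int_\RR(a'+a^2)|f|^2\ud y.
\]
The right hand side of the test is therefore at least
\[
 \int_\RR\bigl(W+Q_\delta-\delta M^2-(1-\delta)M^2(a'+a^2)\bigr)|f|^2\ud y+\norm{g}^2\ge\norm{f}^2+\norm{g}^2.
\]

\emph{Step 3: proof of} b). Let $\lambda_\delta$ be the lowest Dirichlet eigenvalue of $-(1-\delta)M^2\partial_y^2+Q_\delta$ on $(-2\delta,\tau+2\delta)$. Let $\varphi_\delta$ be its positive $L^2$-normalized eigenfunction, extended by zero. As $\delta\to0$, the numbers $\lambda_\delta$ stay bounded, so the $\varphi_\delta$ are bounded in $H^1(\RR)$. Every sequence of them with $\delta\to0$ has a subsequence converging weakly in $H^1$ and uniformly to an $L^2$-normalized element of $H_0^1(0,\tau)$. Passing to the limit in the Rayleigh quotient gives $\liminf_{\delta\to0}\lambda_\delta\ge\lambda>1$.

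Fix $\delta$ with $\lambda_\delta>1+\delta M^2$, and choose $a$ equal to $\varphi_\delta'/\varphi_\delta$ on $[-\delta,\tau+\delta]$. On this interval $(1-\delta)M^2(a'+a^2)=Q_\delta-\lambda_\delta$, and so $W=0$ almost everywhere. The solution of Step 1 thus has zero output.

\emph{Step 4: proof of} a). Take $\gamma=0$, so that $C$ is constant and $Q=M^2q_\omega$. We claim that there are $\varphi\in W^{2,\infty}(0,\tau)$, positive on $(0,\tau)$, and a bounded function $G\ge0$ with
\begin{equation}\label{eq:super}
 M^2\varphi''\le(Q-1+G)\varphi,\qquad\int_0^\tau G\ud t<m^2\kappa.
\end{equation}
If $E_*=0$, then $\lambda\ge1$, and we take the first eigenfunction and $G=0$.

Let $E_*>0$. For an integer $n\ge2$, consider $F(\varphi)=E(\varphi)-\frac1n\int_0^\tau\varphi^{2n}\ud t$ on $H_0^1(0,\tau;\RR)$. The function $r\mapsto(1-Q(t))r^2-r^{2n}/n$ is nonincreasing for $r\ge1$. Hence replacing $\varphi$ by $\min(|\varphi|,1)$ does not decrease $F$. By the direct method, $F$ has a global maximizer $\varphi$ with $0\le\varphi\le1$. It is nonzero, because $F$ is positive at small multiples of any function at which $E$ is positive. The Euler--Lagrange equation is
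\[
 M^2\varphi''=(Q-1+G)\varphi,\qquad G=\varphi^{2n-2}.
\]
An interior zero of $\varphi$ would be a double zero, so $\varphi>0$ on $(0,\tau)$ by uniqueness for this linear equation. Multiplying the equation by $\varphi$ and integrating gives $\int_0^\tau\varphi^{2n}\ud t=E(\varphi)\le E_*$. By H\"older's inequality, $\int_0^\tau G\ud t\le\tau^{1/n}E_*^{1-1/n}$. This proves \eqref{eq:super} for large $n$.

Now choose $a$ equal to $\varphi'/(\varphi+\eta)$ on $[0,\tau]$, where $\eta>0$. Then $a'+a^2=\varphi''/(\varphi+\eta)$, and
\[
 1-Q+M^2(a'+a^2)\le\frac{(1-Q)\eta+G\varphi}{\varphi+\eta}\le\frac{\eta}{\varphi+\eta}+G.
\]
Fix $\eta$ so small that the integral of the right hand side over $(0,\tau)$ is less than $m^2\kappa$. By dominated convergence we can then fix $\delta$ with $\int_0^\tau W\ud y<m^2\kappa$. Finally, take $f_0$ in \eqref{eq:output} with support sufficiently close to $0$.
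\end{proof}

We can now give the sharp form of \cite[Theorem 3.3]{HHO}, including the critical case.

\begin{theorem}\label{thm:L}
Fix $m,M,\tau>0$ and $L\ge0$. Let $\mathscr S$ be the class of systems which satisfy \eqref{eq:AH} and in which the $A(t)$ are skew-adjoint with $\norm{A(t)-A(s)}\le L$.
\begin{enumerate}
\item Let $ML<1$ and $\tau>\tau_*:=\pi M/\sqrt{1-M^2L^2}$. Then every system in $\mathscr S$ satisfies
\begin{equation}\label{eq:best}
 \frac1\tau\int_0^\tau\!\!\int_0^\tau\norm{C(s)U(t,0)x}^2\ud t\ud s\ge\frac{(1-M^2L^2)(\tau-\tau_*)}{m^2}\norm{x}^2\qquad(x\in\DD).
\end{equation}
The constant cannot be increased, even for constant bounded $C$.
\item All systems in $\mathscr S$ with constant admissible $C$ are exactly observable in time $\tau$ if and only if $L^2+\pi^2/\tau^2\le M^{-2}$. If this inequality fails, one of them has a nonzero solution with zero output.
\end{enumerate}
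\end{theorem}

\begin{proof}
Take $\omega=L\mathbf 1_{(0,\infty)}$, $\gamma=0$ and $\mathrm d\mu=\mathrm ds/\tau$. Then $q_\omega=L^2$ and $\lambda=M^2(L^2+\pi^2/\tau^2)$.

a) With $\ell=\tau_*/\pi$ we have $E(\varphi)=(1-M^2L^2)\int_0^\tau(\varphi^2-\ell^2\varphi'^2)\ud t$. On an interval of length $\tau_*/2$, a function vanishing at one endpoint satisfies Wirtinger's inequality $\int\varphi^2\le\ell^2\int\varphi'^2$. We use this at both ends of $(0,\tau)$, and $|\varphi|\le1$ in between. This gives $E_*\le(1-M^2L^2)(\tau-\tau_*)$. Equality is attained by
\[
 \varphi(t)=\sin\bigl(\ell^{-1}\min\{t,\ \tau-t,\ \tau_*/2\}\bigr).
\]
Now apply part a) of Theorems~\ref{thm:suff} and~\ref{thm:opt}.

b) The cases $\lambda<1$ and $\lambda>1$ follow from part b) of the same theorems, since bounded $C$ are admissible. Let $\lambda=1$, and let $C$ be constant and admissible with constant $\Gamma$. Apply Lemma~\ref{lem:duhamel} to $v(t)=e^{-tA(0)}x_0$ with $x_0\in\DD(A(0)^2)$. Here $\norm{f(t)}\le L\norm{x_0}$, so
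\[
 \int_0^\tau\norm{Ce^{-tA(0)}x_0}^2\ud t\le\Gamma_0^2\norm{x_0}^2,\qquad\Gamma_0=\Gamma(1+L\tau).
\]
By density this holds for all $x_0\in\DD$. Let $0<\eps\le\tau$. The choice $x_0=u(-\eps)$ gives $\int_{-\eps}^0\norm{Cu(t)}^2\ud t\le\Gamma_0^2\norm{x}^2$.

Now use \eqref{eq:basic} with $I=(-\eps,\tau)$ and $\varphi(t)=\sin\frac{\pi(t+\eps)}{\tau+\eps}$. Since $1-M^2L^2=\pi^2M^2/\tau^2$, the integral on its right hand side equals
\[
 \frac{\tau+\eps}{2}\,\pi^2M^2\Bigl(\frac1{\tau^2}-\frac1{(\tau+\eps)^2}\Bigr)\ge\frac{\pi^2M^2\eps}{2\tau^2}.
\]
On $(-\eps,0)$ we have $|\varphi|\le\pi\eps/\tau$. Consequently,
\[
 m^2\int_0^\tau\norm{Cu(t)}^2\ud t\ge\frac{\pi^2}{\tau^2}\Bigl(\frac{M^2\eps}{2}-m^2\Gamma_0^2\eps^2\Bigr)\norm{x}^2,
\]
and the constant is positive for small $\eps$.
\end{proof}

\begin{remark}\label{rem:pert}
Let $A_0$ and the $A(t)$ be skew-adjoint with domain $\DD$, let $\norm{A(t)-A_0}\le L$, and let $C$ be constant. Suppose that $(A_0,C)$ satisfies the autonomous test \eqref{eq:aut}. The proofs of Lemma~\ref{lem:main} and of \eqref{eq:basic} apply with $P=1$ and with $A_0$ in place of $A(s)$. Hence \eqref{eq:best} holds in this case too, provided $ML<1$ and $\tau>\tau_*$.
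\end{remark}

\section{Tests of higher order: general group generators}

In this section the $A(t)$ need not be skew-adjoint, and $\mathrm d\mu=\mathrm ds/\tau$. We begin with necessity. The argument is that of \cite[Proposition 3.1]{HHO}; what matters here is that the constants do not depend on the order.

\begin{proposition}\label{prop:nec}
Let $C$ be admissible and let \eqref{eq:AC} be exactly observable in time $\tau$. Then there are $m,M$ such that \eqref{eq:HN} holds for every $N$.
\end{proposition}

\begin{proof}
Put $v(s)=e^{i\xi s}p(s)$ and $f=v'+Av=e^{i\xi s}(p'+(i\xi+A)p)$. Let $K_0=\sup\norm{U(t,s)}$. Lemma~\ref{lem:duhamel} and Duhamel's formula give
\[
 \sqrt\kappa\,\norm{v(0)}\le\norm{Cv}_{L^2}+\Gamma\norm{f}_{L^1},\qquad
 \norm{v(t)}\le K_0\bigl(\norm{v(0)}+\norm{f}_{L^1}\bigr).
\]
Since $\norm{f}_{L^1}\le\sqrt\tau\norm{f}_{L^2}$, the test holds with $m^2=2K_0^2\tau/\kappa$ and $M^2=2K_0^2\tau^2(1+\Gamma/\sqrt\kappa)^2$.
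\end{proof}

For the converse we need a polynomial concentrated at the scale
\[
 h=h_N=\frac{\pi\tau}{N+1}.
\]
The construction is classical in the theory of orthogonal polynomials, for which we refer to \cite{Sz}.

\begin{lemma}\label{lem:kernel}
There is a real polynomial $P$ of degree at most $N$ with
\[
 \int_{-2\tau}^{2\tau}P(r)^2\ud r=1,\qquad\int_{-2\tau}^{2\tau}r^2P(r)^2\ud r\le h^2.
\]
\end{lemma}

\begin{proof}
Let $n\in\{N+1,N+2\}$ be even. Let $\Pi_n$ be the Legendre polynomial of degree $n$, and let $\pm z$, with $z>0$, be its zeros closest to $0$. The function $w(\vartheta)=\sqrt{\sin\vartheta}\,\Pi_n(\cos\vartheta)$ solves
\[
 w''+\Bigl(\bigl(n+\tfrac12\bigr)^2+\frac1{4\sin^2\vartheta}\Bigr)w=0.
\]
By Sturm's comparison theorem, $2\arcsin z\le\pi/(n+\frac12)$, and so $z\le\pi/(2n)$. The polynomial $P_0(r)=\Pi_n(r)/(r^2-z^2)$ has degree $n-2\le N$. By orthogonality,
\[
 \int_{-1}^1(r^2-z^2)P_0(r)^2\ud r=\int_{-1}^1\Pi_n(r)P_0(r)\ud r=0.
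\]
Let $P$ be the normalized multiple of $P_0(r/(2\tau))$. The second moment of $P^2$ is $(2\tau z)^2\le h^2$.
\end{proof}

In the next theorem, the total oscillation $L$ of $A$ is replaced by its oscillation $\omega(h)$ over times of order $\tau/N$.

\begin{theorem}\label{thm:N}
Let $A$ and $C$ have moduli $\omega$ and $\gamma$, and let $k,K$ be as in \eqref{eq:kK}. Assume \eqref{eq:HN} for one $N\ge4$, with constants $m,M$.
\begin{enumerate}
\item Let $0<\eps\le\tau$ and suppose that
\[
 \theta:=\frac{3K}{k}\Bigl(m\gamma(h)+M\omega(h)+\frac{2Mh}{\sqrt{\tau\eps^3}}\Bigr)<1.
\]
Then
\[
 \int_{-\eps}^{\tau+\eps}\norm{C(t)u(t)}^2\ud t\ge\frac{k^2\tau(1-\theta)^2}{4m^2}\norm{x}^2\qquad(x\in\DD).
\]
\item Suppose that $\norm{C(t)}_{\LL(H,Y)}\le c$ for all $t$, and that
\begin{equation}\label{eq:theta}
 \theta_N(m,M):=\frac{3K}{k}\Bigl(m\bigl(\gamma(h)+c\sqrt{h/\tau}\bigr)+M\bigl(\omega(h)+2h/\tau^2\bigr)\Bigr)<1.
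\end{equation}
Then \eqref{eq:AC} is exactly observable in time $\tau$, with constant $k^2\tau(1-\theta_N(m,M))^2/(4m^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\norm{x}=1$. We apply Lemma~\ref{lem:main} with the polynomial of Lemma~\ref{lem:kernel} and with
\[
 I=(-\eps,\tau+\eps),\qquad\varphi(t)=1-\eps^{-2}\operatorname{dist}(t,[0,\tau])^2.
\]
Since $0\le\varphi\le1$, taking square roots and using the triangle inequality gives
\begin{equation}\label{eq:split}
\begin{split}
 [\varphi(t)u(t)]\le{}&m[C(t)u(t)]+m[(C(s)-C(t))u(t)]\\
 &+M[(A(s)-A(t))u(t)]+M[\varphi'(t)u(t)].
\end{split}
\end{equation}
Note that $|t-s|\le2\tau$ for $t\in I$ and $s\in[0,\tau]$. All integrals in $r$ below are over $(-2\tau,2\tau)$. By the Cauchy--Schwarz inequality, $\int|r|P(r)^2\ud r\le h$.

As $\varphi=1$ on $[0,\tau]$ and $h\le3\tau/4$, we have
\[
 [\varphi(t)u(t)]^2\ge\frac{k^2}{\tau}\int(\tau-|r|)_+P(r)^2\ud r\ge k^2\Bigl(1-\frac h\tau\Bigr)\ge\frac{k^2}{4}.
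\]
By \eqref{eq:concave}, $\omega(|r|)^2\le\omega(h)^2(1+r^2/h^2)$, and likewise for $\gamma$. Hence
\[
 [(A(s)-A(t))u(t)]\le\sqrt2K\omega(h),\qquad[(C(s)-C(t))u(t)]\le\sqrt2K\gamma(h).
\]
The function $\varphi'$ vanishes outside a set of measure $2\eps$, and $|\varphi'(t)|\le2|t-s|/\eps^2$ for every $s\in[0,\tau]$. Integrating first in $s$, we find
\[
 [\varphi'(t)u(t)]^2\le\frac{8K^2h^2}{\tau\eps^3}.
\]
Inserting these bounds in \eqref{eq:split} and using $2\sqrt2<3$, we obtain
\begin{equation}\label{eq:lower}
 m[C(t)u(t)]\ge\frac k2(1-\theta).
\end{equation}
Since $\int_0^\tau P(t-s)^2\ud s\le1$ for $t\in I$, we have $[C(t)u(t)]^2\le\frac1\tau\int_I\norm{C(t)u(t)}^2\ud t$. This proves a).

For b), take $\eps=\tau$. For fixed $r$, the set of $s\in[0,\tau]$ with $s+r\notin[0,\tau]$ has measure at most $|r|$. The times $t\notin[0,\tau]$ therefore contribute at most $c^2K^2h/\tau$ to $[C(t)u(t)]^2$. Thus
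\[
 [C(t)u(t)]\le\Bigl(\frac1\tau\int_0^\tau\norm{C(t)u(t)}^2\ud t\Bigr)^{1/2}+cK\sqrt{h/\tau},
\]
and b) follows from \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $t\mapsto A(t)-A(0)\in\LL(H)$ and $t\mapsto C(t)\in\LL(H,Y)$ be norm continuous. Choose moduli for them with $\omega(0+)=\gamma(0+)=0$, and let $c=\max_t\norm{C(t)}$. The following are equivalent.
\begin{enumerate}
\item The system \eqref{eq:AC} is exactly observable in time $\tau$.
\item There are $m,M$ such that \eqref{eq:HN} holds for all $N$.
\item For some $N\ge4$, the test \eqref{eq:HN} holds with constants satisfying $\theta_N(m,M)<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Such moduli exist: take the least concave majorants of the usual moduli of continuity. The family $C$ is bounded and hence admissible, so a) implies b) by Proposition~\ref{prop:nec}. For fixed $m,M$ we have $\theta_N(m,M)\to0$ as $N\to\infty$, so b) implies c). Finally, c) implies a) by Theorem~\ref{thm:N}.
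\end{proof}

The term $M\omega(h)$ in \eqref{eq:theta} has the correct size, already for $2\times2$ matrices.

\begin{proposition}\label{prop:rate}
Let $\omega$ be a nonzero modulus and let $N\ge0$. There is a smooth family of skew-adjoint operators $A(t)$ on $\CC^2$, with modulus $\omega$, such that \eqref{eq:HN} holds with $C=0$, any $m>0$, and
\[
 M=3\tau+\frac{192\pi}{\omega(h_N)}.
\]
\end{proposition}

\begin{proof}
After an affine change of time we may work on $[-1,1]$, so that $\tau=2$ and $h=2\pi/(N+1)$. Put
\[
 A(t)=\alpha\begin{pmatrix}0&e^{i\nu t}\\-e^{-i\nu t}&0\end{pmatrix},\qquad
 \alpha=\frac{\omega(h)}{64\pi},\qquad\nu=\frac{64\pi}{h}=32(N+1).
\]
By \eqref{eq:concave}, $\norm{A(t)-A(s)}\le\alpha\min(2,\nu|t-s|)\le\omega(|t-s|)$.

Let $\chi(t)=1-t^2$. Expansion in Legendre polynomials shows that $\int_{-1}^1\chi|g'|^2\ud t\le N(N+1)\norm{g}_2^2$ for scalar polynomials $g$ of degree at most $N$. For two such polynomials, integration by parts therefore gives
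\begin{equation}\label{eq:osc}
 \Bigl|\int_{-1}^1\chi g_1\overline{g_2}\,e^{\pm i\nu t}\ud t\Bigr|
 \le\frac{2+2(N+1)}{\nu}\norm{g_1}_2\norm{g_2}_2\le\frac18\norm{g_1}_2\norm{g_2}_2.
\end{equation}

Let $p$ be a $\CC^2$-valued polynomial of degree at most $N$ with $\norm{p}_2=1$. Put $z=p'+i\xi p$ and $f=z+Ap$. Then $z$ is a polynomial of degree at most $N$, and $\norm{z}_2\le\norm{f}_2+\alpha$. Since $|Ap|=\alpha|p|$, applying \eqref{eq:osc} to the components of $z$ and $p$ gives
\[
 \alpha^2\int_{-1}^1\chi|p|^2\ud t=\int_{-1}^1\chi\langle f-z,Ap\rangle\ud t\le\alpha\norm{f}_2+\frac\alpha8\bigl(\norm{f}_2+\alpha\bigr).
\]
On the other hand, $(|p|^2)'=2\Re\langle f,p\rangle$, and $|p|^2$ has mean value $\frac12$. Hence $|p|^2\ge\frac12-2\norm{f}_2$ on $[-1,1]$. As $\int_{-1}^1\chi\ud t=\frac43$, we conclude that
\[
 \frac23-\frac83\norm{f}_2\le\frac{9}{8\alpha}\norm{f}_2+\frac18.
\]
It follows that $1\le(6+3/\alpha)\norm{f}_2=M\norm{f}_2$.
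\end{proof}

\begin{remark}
\begin{enumerate}
\item Fix $\tau$ and a nonzero modulus with $\omega(0+)=0$. By concavity, $h\le\tau\omega(h)/\omega(\tau)$ for $h\le\tau$. So the values of $M$ allowed by \eqref{eq:theta} grow like $1/\omega(h_N)$ as $N\to\infty$. Proposition~\ref{prop:rate} shows that no faster growth can be allowed. We make no such claim for the terms containing $m$.
\item For $\omega=L\mathbf 1_{(0,\infty)}$, the constant $M$ in Proposition~\ref{prop:rate} does not depend on $N$. Thus, if only the bound $L$ is known, raising the order cannot remove the restriction on $M$.
\item Suppose that the system is given on $[-\tau,2\tau]$ and satisfies our assumptions there, with the same moduli. Then Theorem~\ref{thm:N}\,a) holds, with the same proof, for the given operators in place of the constant extension.
\end{enumerate}
\end{remark}

\section{Applications to Schr\"odinger and wave equations}

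Let $\Omega\subset\RR^d$ be a bounded domain with smooth boundary. Let $V,b\in C^1([0,\tau];L^\infty(\Omega))$ and $\sigma\in C([0,\tau];L^\infty(\Omega))$. These functions may be complex valued and of any size. We impose Dirichlet boundary conditions.

\medskip
\noindent\underline{The Schr\"odinger equation.} Consider
\[
 z'=i\Delta z+iV(t)z,\qquad y(t)=\sigma(t)z(t)
\]
on $H=L^2(\Omega)$, with $\DD=H^2(\Omega)\cap H_0^1(\Omega)$. Corollary~\ref{cor:iff} applies with
\[
 \omega(r)=r\norm{\partial_tV}_\infty,\qquad c=\norm{\sigma}_\infty,\qquad K/k=\exp\bigl(3\tau\norm{\operatorname{Im}V}_\infty\bigr),
\]
and with $\gamma$ a concave modulus of continuity of $\sigma$. Hence an estimate
\[
 \int_0^\tau\!\!\int_\Omega|\sigma z|^2\ud x\ud t\ge\kappa\norm{z(0)}_{L^2}^2
\]
holds for some $\kappa>0$ if and only if there are $N\ge4$ and $m,M$ with $\theta_N(m,M)<1$ such that
\[
 \int_0^\tau\!\!\int_\Omega|p|^2\le m^2\int_0^\tau\!\!\int_\Omega|\sigma p|^2
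 +M^2\int_0^\tau\!\!\int_\Omega\bigl|i\partial_tp+(\Delta+V-\xi)p\bigr|^2
\]
for all $\xi\in\RR$ and all $p(t)=\sum_{j=0}^Nt^jz_j$ with $z_j\in\DD$.

Suppose next that $\sigma$ does not depend on time and that the free equation satisfies \eqref{eq:aut} with constants $m,M$. If $V$ is real and $\norm{V}_\infty^2+\pi^2/\tau^2<M^{-2}$, then Remark~\ref{rem:pert} gives observability with the explicit constant in \eqref{eq:best}, where $L=\norm{V}_\infty$.

\medskip
\noindent\underline{The wave equation.} The equation $z''=\Delta z+b(t)z'+V(t)z$ corresponds to
\[
 A(t)(z_0,z_1)=-\bigl(z_1,\ \Delta z_0+V(t)z_0+b(t)z_1\bigr)\quad\text{on }H=H_0^1(\Omega)\times L^2(\Omega).
\]
This is a skew-adjoint operator plus a bounded perturbation which is $C^1$ in norm. Corollary~\ref{cor:iff} therefore characterizes exact observability in time $\tau$ from the output $\sigma(t)z'(t)$. For the normal derivative on a fixed part of the boundary, Theorem~\ref{thm:N}\,a) applies with $\gamma=0$, so that only $M$ is restricted.

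If $b=0$, Corollary~\ref{cor:iff} also applies on $L^2(\Omega)\times H^{-1}(\Omega)$ with the output $\sigma(t)z(t)$. In this setting, Liao, L\"u, Zhang and Zheng \cite{LLZZ} showed that for $d\ge2$ a smooth time dependent potential can destroy observability although the geometric control condition holds. A necessary and sufficient condition must therefore involve the potential, as \eqref{eq:HN} does.

\begin{thebibliography}{99}

\bibitem{Ber} S. Berkane, \emph{Uniform observability criteria for linear time-varying systems}, arXiv:2610.34581.

\bibitem{BGST} C. Bombach, F. Gabel, C. Seifert and M. Tautenhahn, \emph{Observability for non-autonomous systems}, arXiv:2203.08469.

\bibitem{BDL} N. Burq, B. Dehman and J. Le Rousseau, \emph{Semi-classical observation suffices for observability: wave and Schr\"odinger equations}, arXiv:2306.00536.

\bibitem{BZ} N. Burq and M. Zworski, \emph{Geometric control in the presence of a black box}, J. Amer. Math. Soc. \textbf{17} (2004), 443--471.

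\bibitem{CCL} S. N. Chandler-Wilde, R. Chonchaiya and M. Lindner, \emph{Convergent spectral inclusion sets for banded matrices}, arXiv:2306.11138.

\bibitem{HHO} B. Haak, D.-T. Hoang and E. M. Ouhabaz, \emph{Controllability and observability for non-autonomous evolution equations: the averaged Hautus test}, arXiv:1802.09224.

\bibitem{HS} B. H. Haak and F. L. Schwenninger, \emph{The Hautus test for bounded analytic semigroups}, arXiv:2611.38341.

\bibitem{Hautus} M. L. J. Hautus, \emph{Controllability and observability conditions of linear autonomous systems}, Indag. Math. \textbf{31} (1969), 443--448.

\bibitem{Ho} D.-T. Hoang, \emph{The Hautus test for non-autonomous linear evolution equation}, arXiv:1703.06441.

\bibitem{JZ1} B. Jacob and H. Zwart, \emph{Counterexamples concerning observation operators for $C_0$-semigroups}, SIAM J. Control Optim. \textbf{43} (2004), 137--153.

\bibitem{JZ2} B. Jacob and H. Zwart, \emph{On the Hautus test for exponentially stable $C_0$-groups}, SIAM J. Control Optim. \textbf{48} (2009), 1275--1288.

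\bibitem{Lau} C. Laurent, \emph{Internal control of the Schr\"odinger equation}, arXiv:1307.2220.

\bibitem{LLZZ} Z. Liao, Q. L\"u, X. Zhang and Y. Zheng, \emph{Observability of wave equations with time- and space-dependent potentials: Gevrey counterexamples under GCC and a positive criterion on the disk}, arXiv:2610.25327.

\bibitem{Mi1} L. Miller, \emph{Controllability cost of conservative systems: resolvent condition and transmutation}, J. Funct. Anal. \textbf{218} (2005), 425--444.

\bibitem{Mi2} L. Miller, \emph{Resolvent conditions for the control of unitary groups and their approximations}, J. Spectr. Theory \textbf{2} (2012), 1--55.

\bibitem{Pazy} A. Pazy, \emph{Semigroups of linear operators and applications to partial differential equations}, Springer, New York, 1983.

\bibitem{RW} D. L. Russell and G. Weiss, \emph{A general necessary condition for exact observability}, SIAM J. Control Optim. \textbf{32} (1994), 1--23.

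\bibitem{SM} L. M. Silverman and H. E. Meadows, \emph{Controllability and observability in time-variable linear systems}, SIAM J. Control \textbf{5} (1967), 64--73.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., Amer. Math. Soc., Providence, 1975.

\end{thebibliography}

\end{document}
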